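# Mixed-sign synapses yield extensive worst-case familiarity capacity against sparse random lures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capacity estimates for energy-based familiarity discrimination usually assume that the memorised patterns are random. Here we ask what load can be guaranteed when they are arbitrary and only the novel cues, or lures, are random. We consider $m$ neurons and lures with independent entries and mean activity $k$, where $k\to\infty$ and $k/m\to0$. Omissions are forbidden, and the commission error $\epsilon$ is small and fixed. For stored patterns of activity about $k$, inhibitory networks with a fixed threshold can guarantee $(1+o(1))m^2/k^2$ patterns and no more, whatever the learning rule. The logarithmic factor behind the diverging synaptic capacity of the inhibitory Willshaw model is thus lost. A few strong excitatory contacts restore the divergence. With real-valued synapses of both signs, the guaranteed load rises to order $\epsilon m^2/\ln(1/\epsilon)$, independently of $k$. An upper bound valid for every quadratic energy matches this load to within a factor of $2.6$.

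## 1 Introduction

People can tell a picture they have seen from a new one after viewing thousands of them (Standing, 1973). A standard model of this ability stores a set
$$\mathcal S=\{\mathbf x^1,\dots,\mathbf x^M\}\subset\{0,1\}^m$$
in pairwise synapses, and calls a cue familiar when its energy is low. For random patterns, real-valued Hebbian synapses support a load of order $m^2$ (Bogacz et al., 2001; Greve et al., 2009), and sparse coding has little effect on it (Bogacz and Brown, 2002).

Sacramento and Wichert (2012) analysed the binary Willshaw rule in this task. For random patterns with $k$ active units, their approximation gives a load of about $2(m/k)^2\ln k$, so the capacity per contact vanishes as $k$ grows. The inhibitory form of the rule (Knoblauch et al., 2010) needs only order $(m/k)^2$ functional synapses, so its capacity per functional synapse diverges like $\ln k$.

Experience, however, need not be a random sample. Correlations can greatly reduce the capacity of Hebbian models, although anti-Hebbian learning copes better with some correlated ensembles (Bogacz and Brown, 2003). The novelty filter of Kohonen and Oja (1976) accepts arbitrary patterns, but saturates once they span $m$ dimensions; see Xie (2026) for the sharp threshold of the related projection rule on random patterns. Bloom (1970) filters also accept arbitrary sets, but they hash the whole cue, which an energy readout does not do. We know of no previous guarantee of order $m^2$, at small error, for arbitrary patterns and an energy readout.

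In this article we study that worst-case load, for sparse random lures of growing activity and a small fixed error. We first show that the Willshaw rule is asymptotically optimal among inhibitory networks with a fixed threshold, and that the factor $\ln k$ cannot be guaranteed. We then recover a diverging synaptic capacity by adding rare excitatory contacts. Our main result is that, with real-valued synapses, the load that can be guaranteed lies between
$$0.386\,\frac{\epsilon}{\ln(1/\epsilon)}\binom m2\qquad\text{and}\qquad1.001\,\frac{\epsilon}{\ln(1/\epsilon)}\binom m2 .$$
At fixed $\epsilon$, this exceeds the Willshaw load for random patterns by a factor of order $k^2/\ln k$.

## 2 Results

We use the energy
$$H(\mathbf x)=-\sum_{i\le j}W_{ij}x_ix_j,$$
and call a cue familiar when the *signal* $h=\Theta-H$ is non-negative. Since $x_i^2=x_i$, the signal can be any polynomial of degree at most two. This covers the mean-corrected energy and the feedforward correction $|\mathbf x|^2$ discussed by Sacramento and Wichert (2012).

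As in their binomial scenario, a lure $\mathbf x$ has independent entries with $\mathrm P(x_i=1)=f=k/m$. Throughout this section and the appendices,
$$m\to\infty,\qquad k\to\infty,\qquad f\to0,\qquad N=\tbinom m2,$$
and $\epsilon$ is fixed. A network *stores $\mathcal S$ with error $\epsilon$* if $h\ge0$ on $\mathcal S$ and
$$p_{01}\equiv\mathrm P(h(\mathbf x)\ge0)\le\epsilon .$$
At the loads considered, a lure belongs to $\mathcal S$ with probability $o(1)$. Up to the information per answer, which is close to one bit, the network capacity is $M/N$ and the synaptic capacity is the number of patterns per functional pair.

It is convenient to write
$$v=f(1-f),\qquad z_i=x_i-f,\qquad \xi_i=z_i/\sqrt v,\qquad \phi(\mathbf x)=(\xi_i\xi_j)_{i<j}\in\mathbb R^N .$$
For a lure, $\phi$ has mean zero and identity covariance.

We shall need three standard facts. The first is Harris's inequality: increasing events of independent variables are positively correlated, and so are decreasing ones. Second, if $X$ counts the pairs that a lure activates among $\rho N$ given pairs, then $\operatorname{Var}X\le\rho N(f^2+2mf^3)$, so
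$$\operatorname{Var}X/(\mathrm EX)^2=O(1/(\rho k)).\tag{1}$$
Third, Hölder's inequality gives, for any non-zero centred variable $X$,
$$\mathrm P(X\le0)\ge(\mathrm EX^2)^2/(4\,\mathrm EX^4).\tag{2}$$

### 2.1 Maximal pattern load of inhibitory networks

Call a network *inhibitory* if all $W_{ij}\le0$ and $\Theta$ does not depend on the cue. The inhibitory Willshaw rule sets $\Theta=0$ and puts weight $-1$ on each pair that is active in no stored pattern. Fix $\gamma>0$. If $M\le(1-\gamma)f^{-2}$ and all activities are at most $(1+o(1))k$, then at least $(\gamma-o(1))N$ pairs remain inhibitory. By (1), $p_{01}\to0$.

To see that no inhibitory network can guarantee more, take a prime $q\sim1/f$. Divide the neurons into $k'=\lceil m/q\rceil\sim k$ groups of size $q$, the last possibly incomplete. Place each group injectively on a vertical line of the affine plane over $\mathbb F_q$, spreading the groups as evenly as possible among these lines. The $q^2$ non-vertical lines define patterns of activity $k'$ or $k'-1$. They contain each neuron $q$ times, and they cover every pair not on a common vertical line.

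To cover the remaining pairs, split the neurons of each vertical line into as few chunks of size at most $k/2$ as possible. Add every union of one or two chunks of the same line, padded to activity $\lceil k\rceil$. This takes $O(q^2/k+q)$ patterns. The whole list therefore has length
$$M_0\le q^2(1+C/k+Cf)$$
for an absolute constant $C$. Choose for $q$ the largest prime below $[f(1+C/k+Cf)]^{-1}$. Then $M_0\le f^{-2}$, each neuron has frequency at least $f$ in the list, and each pair has frequency at least $f^2$.

An inhibitory energy has the form $H=\sum_i a_ix_i+\sum_{i<j}a_{ij}x_ix_j$ with non-negative coefficients. Its average over the list is thus at least $\mathrm EH$, and storing the list forces $\Theta\ge\mathrm EH$. It remains to prove that
$$\mathrm P(H\le\mathrm EH)\ge\epsilon_1\tag{3}$$
for an absolute $\epsilon_1>0$. This is a quadratic relative of the small-deviation inequality of Feige (2006).

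Put $d_i=a_i+f\sum_{j\ne i}a_{ij}$. Let $I$ contain the $\lceil1/f\rceil$ neurons with largest $d_i$, and let $F$ contain the $\lceil1/f^2\rceil$ pairs with largest $a_{ij}$. Obtain $H'$ from $H$ by deleting the terms that meet $I$ or belong to $F$. Let $t$ be the largest of the $d_i$ outside $I$ and the $a_{ij}$ outside $F$. Then
$$\mathrm EH-\mathrm EH'\ge\max\Big(\tfrac f2\sum_{i\in I}d_i,\ f^2\sum_{ij\in F}a_{ij}\Big)\ge t/2 .$$
With $\sigma^2=\operatorname{Var}H'$, Appendix A gives
$$\mathrm E(H'-\mathrm EH')^4=O(\sigma^4+t^2\sigma^2).\tag{4}$$
Hence $\mathrm P(H'\le\mathrm EH)$ is bounded below by an absolute constant: use Chebyshev's inequality if $\sigma\le t/4$, and (2) otherwise.

By Harris's inequality, a lure activates nothing in $I$ or $F$ with probability at least $e^{-2}-o(1)$, and in that case $H=H'$. This event and $\{H'\le\mathrm EH\}$ are both decreasing. A second application of Harris's inequality proves (3).

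**Result 1.** *For fixed $\gamma>0$, the inhibitory Willshaw rule stores every set of at most $(1-\gamma)m^2/k^2$ patterns of activity at most $(1+o(1))k$, with $p_{01}\to0$. Conversely, for large $m$, some set of at most $m^2/k^2$ patterns of activity $(1+o(1))k$ cannot be stored by any inhibitory network with error below an absolute constant $\epsilon_1>0$.*

An inhibitory network that stores anything accepts every lure that activates none of its synapses. Without self-couplings, it therefore needs at least $(1-\epsilon)f^{-2}$ functional pairs. For $\epsilon<\epsilon_1$, its synaptic capacity at any guaranteed load is at most $1/(1-\epsilon)$.

### 2.2 Synaptic capacity with a few excitatory contacts

A strong excitatory synapse can make a stored pattern familiar without pruning the inhibition inside it. We use this to keep the matrix from saturating.

Fix $\epsilon<1/2$ and $\gamma\in(0,1)$, and put
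$$k_*=\min(k,m/k),\qquad\lambda=(1-\gamma)\frac{\ln k_*}{\ln(4/\epsilon)} .$$
Let $\mathcal S$ contain at most $\lambda f^{-2}$ patterns of activity at most $(1+o(1))k$. Call a pair *light* if it is active in at most $\lambda^2$ of them. Since $\lambda\to\infty$, all but $o(N)$ pairs are light.

Form a set $B$ by selecting each light pair independently with probability $\epsilon/(3f^2N)$. Call a pattern *tagged* if it contains a pair of $B$. Call a light pair *free* if every stored pattern containing it is tagged, and let $\rho N$ be the number of free pairs.

Suppose pattern $\mu$ contains $\theta_\mu f^2N$ light pairs, so that $\theta_\mu\le1+o(1)$. It is tagged with probability at least $1-e^{-\epsilon\theta_\mu/3}\ge\epsilon\theta_\mu/4$. By Harris's inequality, a light pair is free with probability at least the product of these bounds over the patterns containing it. Jensen's inequality over the light pairs gives
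$$\mathrm E\rho\ge(1-o(1))\exp\Big(-(1+o(1))f^2\sum_\mu\theta_\mu\ln\frac4{\epsilon\theta_\mu}\Big)\ge k_*^{-1+\gamma-o(1)} .$$
The last step uses that $\theta\ln(4/(\epsilon\theta))$ increases on $[0,2]$.

Changing whether one pair is selected affects at most $\lambda^2$ tags, and so changes $\rho$ by $O(\lambda^2f^2)$. The Efron–Stein inequality yields
$$\operatorname{Var}\rho=O(\lambda^4f^2)=o\big((\mathrm E\rho)^2\big).$$
We can therefore fix $B$ with $\rho k\to\infty$ and $|B|\le(\epsilon/3+o(1))f^{-2}$.

Now draw $\lceil f^{-2}\ln(2/\epsilon)\rceil$ free pairs uniformly and independently. Give weight $N$ to the pairs of $B$ and weight $-1$ to the other drawn pairs, and set $\Theta=0$. Tagged patterns are accepted because excitation dominates. Untagged patterns contain no free pair, so they are accepted too.

By (1), with probability $1-o(1)$ a lure activates a fraction $(1+o(1))f^2$ of the free pairs. It thus misses all drawn pairs with probability $\epsilon/2+o(1)$, and it meets $B$ with probability at most $\epsilon/3+o(1)$. In every other case it is rejected. Some draw therefore has $p_{01}\le\epsilon$.

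**Result 2.** *Fix $\epsilon\in(0,1/2)$ and $\gamma\in(0,1)$. For large $m$, every set of at most*
$$(1-\gamma)\,\frac{m^2}{k^2}\,\frac{\ln\min(k,m/k)}{\ln(4/\epsilon)}$$
*patterns of activity at most $(1+o(1))k$ can be stored with error $\epsilon$, using weights in $\{-1,0,N\}$ and at most $(m/k)^2\ln(4/\epsilon)$ functional pairs.*

For $k=m^p$ with $0<p<1$, the synaptic capacity is again at least of order $\ln m$, now for arbitrarily correlated patterns.

### 2.3 Network capacity with real-valued synapses

Rare excitatory contacts produce a skewed signal, which lies below its mean for most lures. We now correct such a signal so that every stored pattern sits exactly at the mean, while the skewness survives.

Let $M\le cN$ for a constant $c$, and fix $t>\ell>c$ and $\delta>0$. Let $A$ be the $N\times M$ matrix with columns $\phi(\mathbf x^\mu)$. We use Lemma 1 of Cohen et al. (2015). It provides a diagonal matrix $D$ with entries in $[0,1]$, at most $M/\ell$ of them different from one, such that the orthogonal projector $P$ onto the column space of $DA$ has all diagonal entries at most $\ell$.

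The set $\mathcal G$ of pairs $b$ with $D_{bb}=1$ has size at least $(1-c/\ell)N$. For $b\in\mathcal G$, let $e_b$ be the coordinate vector and put $u_b=DPe_b$. Then
$$A^{\mathsf T}u_b=(DA)^{\mathsf T}e_b=A^{\mathsf T}e_b,\qquad\|u_b\|^2\le\ell,\qquad\|u_b\|_\infty\le\ell.\tag{5}$$
The last bound follows from $P_{eb}^2\le P_{ee}P_{bb}$.

Draw $n=\lceil\delta/f^2\rceil$ pairs $b_r=\{i_r,j_r\}$ uniformly and independently from $\mathcal G$, and define
$$h(\mathbf x)=v\sum_{r=1}^n\langle e_{b_r}-u_{b_r},\phi(\mathbf x)\rangle .$$
By (5), $h$ vanishes on $\mathcal S$. Writing $Y_b=v\langle u_b,\phi\rangle$, we have
$$h=\sum_rx_{i_r}x_{j_r}-nf^2-f\sum_r(z_{i_r}+z_{j_r})-\sum_rY_{b_r}.\tag{6}$$

We take probabilities over both the lure and the draw. The first sum in (6) is non-zero with probability at most $nf^2=\delta+o(1)$. The third term has mean square
$$O\big(f^3(n+n^2/m)\big)=O(f+1/k),$$
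so it is negligible. It remains to bound the probability that $\sum_rY_{b_r}\le-\delta+o(1)$.

Given the lure, these summands are independent. Write $\mathrm E_b$ for the average over $\mathcal G$. The average of the $u_b$ has squared norm at most $1/|\mathcal G|$, so
$$\mathrm E(n\,\mathrm E_bY_b)^2\le n^2v^2/|\mathcal G|=O(k^{-2}).$$

Appendix A shows that, for symmetric $Q$ with $\|Q\|_{\rm op}\le1$, for $\|u\|\le1$ and for each fixed positive integer $q$,
$$\operatorname{Var}(\phi^{\mathsf T}Q\phi)=O(N^2/k),\qquad\mathrm E\big(v\langle u,\phi\rangle\big)^{2q}\le f^2\sum_eu_e^{2q}+O_q(f^3).\tag{7}$$
The matrix $Q=\sum_{b\in\mathcal G}u_bu_b^{\mathsf T}$ has norm at most one and trace at most $\ell|\mathcal G|$. The first estimate therefore gives
$$n\,\mathrm E_bY_b^2\le\delta\ell+o_{\mathrm P}(1).$$
The second estimate and (5) give
$$n\,\mathrm E\big[Y_b^2;\,|Y_b|>t\big]\le\delta\ell(\ell/t)^{2q-2}+o(1).$$
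Since $q$ is arbitrary, the left side tends to zero.

We may consequently replace $Y_b$ by $Y_b'=Y_b\mathbf 1_{[|Y_b|\le t]}$ at a cost of $o(1)$ in probability. For lures outside a set of probability $o(1)$, we still have $n\mathrm E_bY'_b=o(1)$ and $n\mathrm E_bY_b'^2\le\delta t$. For $\theta>0$,
$$\ln\mathrm E_be^{-\theta Y_b'}\le-\theta\,\mathrm E_bY_b'+\frac{e^{\theta t}-1-\theta t}{t^2}\,\mathrm E_bY_b'^2 .$$
The exponential Markov inequality with $\theta=(\ln2)/t$ now shows that, on average over the draw and hence for some draw,
$$p_{01}\le\delta+\exp\big(-(2\ln2-1)\,\delta/t\big)+o(1).\tag{8}$$

Take $c=a\epsilon/\ln(1/\epsilon)$ with $a<2\ln2-1$. Choose $\omega\in(0,1)$ such that $a'=\omega^2(2\ln2-1)/a>1$, and set $\delta=\omega\epsilon$ and $t=c/\omega$. The right side of (8) becomes $\omega\epsilon+\epsilon^{a'}+o(1)$, which is below $\epsilon$ when $\epsilon$ is small.

**Result 3.** *Let $0<a<2\ln2-1=0.3862\ldots$ For every sufficiently small fixed $\epsilon$ and all large $m$, every set of at most $a\epsilon N/\ln(1/\epsilon)$ binary patterns can be stored with error $\epsilon$ by a real-valued network.*

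A simpler rule already achieves order $m^2$. With $D$ the identity, we have $\operatorname{tr}Q\le M$, and Chebyshev's inequality gives $p_{01}\le\delta+c/\delta+o(1)$. Any $c<\epsilon^2/4$ is then admissible. The weight vector is the orthogonal projection of the initial sparse excitatory vector onto the kernel of $A^{\mathsf T}$, that is, a novelty filter acting on pairs. It is the limit of cyclic rehearsal with the anti-Hebbian (Kaczmarz) update
$$w\leftarrow w-\langle w,\phi(\mathbf x^\mu)\rangle\,\phi(\mathbf x^\mu)/\|\phi(\mathbf x^\mu)\|^2 .$$

### 2.4 Upper bound for arbitrary learning rules

To show that this dependence on $\epsilon$ is necessary, we join two random samples whose covariance traces cancel. Any signal gained on most stored patterns must then be paid for on a small subset, and we bound what a small subset can pay.

Let $\Phi$ be the standard normal distribution function. Fix $b>1$, choose $u>0$ with $b\Phi(u)>1$, and put
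$$c=\frac{b\epsilon}{\ln(1/\epsilon)},\qquad L=\lfloor cN/2\rfloor,\qquad M=2L,\qquad\tau=\frac\epsilon{\Phi(u)}+2\epsilon^2 .$$
Let $\mathcal C_\beta$ be the class of quadratic polynomials whose pair coefficients agree, outside at most $\beta N$ pairs, with the entries of a matrix of rank at most $\beta m$. Their linear and constant terms are unrestricted.

Appendix B constructs, for some fixed $\beta>0$ and all large $m$, a list made of two halves of $L$ patterns each. Writing $\phi^\mu=\phi(\mathbf x^\mu)$, it has the following properties.

1. All but $o(M)$ patterns are *typical*, meaning that their activity is within $k^{2/3}$ of $k$.
2. For every $g\in\mathcal C_\beta$, the frequency of $g\ge0$ in each half is within $\epsilon^2$ of $\mathrm P(g\ge0)$.
3. Every index set $T$ with at most $\tau L$ members in each half satisfies $\|\sum_{\mu\in T}\phi^\mu\|\le M(\sqrt{2\tau/c}+7)$.
4. $\|\sum_\mu\phi^\mu\|=o(M)$.

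Let $\mathcal S$ consist of the typical patterns. Suppose that, for infinitely many $m$, some signal $h$ stores $\mathcal S$ with error $\epsilon$. For small $\epsilon$, properties 1 and 2 show that $\{h\ge0\}$ is not of the form $\{g\ge0\}$ with $g\in\mathcal C_\beta$. Appendix C proves that in this situation, along a subsequence and after a positive rescaling,
$$h=g+\langle y,\phi\rangle,\qquad g\in\mathcal C_\beta,\qquad\|y\|=1,\qquad\mathrm P(h\ge0)=\mathrm E\,\Phi(g)+o(1).\tag{9}$$
In particular, $\mathrm P(g>r)\le\epsilon/\Phi(r)+o(1)$ for every fixed $r$. Property 2 transfers this bound to each half, because $\mathcal C_\beta$ is closed under negation and the addition of constants.

Let $T$ index the patterns that are atypical or have $g>u$. It has at most $\tau L$ members in each half. Outside $T$, storage implies
$$\langle y,\phi^\mu\rangle\ge-g(\mathbf x^\mu)\ge-u .$$
Define $\kappa$ by $\Phi(-\kappa)=\epsilon\ln(1/\epsilon)$. A fraction at least $1-1/\ln(1/\epsilon)-2\epsilon^2$ of the list is typical and has $g\le-\kappa$, hence $\langle y,\phi^\mu\rangle\ge\kappa$. Using properties 4 and 3 for the upper bound, we obtain
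$$\Big(1-\frac1{\ln(1/\epsilon)}-2\epsilon^2\Big)\kappa-u\ \le\ \frac1M\sum_{\mu\notin T}\langle y,\phi^\mu\rangle\ \le\ \sqrt{2\tau/c}+7+o(1).$$
Let $m\to\infty$. As $\epsilon\to0$, the left side is asymptotic to $\sqrt{2\ln(1/\epsilon)}$ and the right side to $\sqrt{2\ln(1/\epsilon)/(b\Phi(u))}$. Since $b\Phi(u)>1$, this is a contradiction for all sufficiently small $\epsilon$.

**Result 4.** *Let $b>1$. For every sufficiently small fixed $\epsilon$ and all large $m$, some set of at most $b\epsilon N/\ln(1/\epsilon)$ patterns, all of activity $(1+o(1))k$, cannot be stored with error $\epsilon$ by any real weights and threshold.*

## 3 Discussion

The two main conclusions of Sacramento and Wichert (2012) both change in the worst case. The diverging synaptic capacity of their inhibitory network depends on the stored patterns being random, and a small amount of excitation removes that dependence. The vanishing network capacity at growing $k$ can be avoided with real weights, even for adversarial patterns. What remains is a cost in fidelity: the guaranteed load scales as $\epsilon/\ln(1/\epsilon)$, whereas signal-to-noise analyses of random patterns give $1/\ln(1/\epsilon)$.

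Sparseness is essential to this guarantee. For $f=1/2$, a Sylvester–Hadamard matrix gives at most $2m$ patterns over which the coordinates are unbiased and pairwise independent. Any signal that stores them has $\mathrm Eh\ge0$. A centred quadratic polynomial in unbiased bits has $\mathrm EX^4\le81(\mathrm EX^2)^2$, so (2) forces $p_{01}\ge1/324$. This is the fourth-moment argument of Alon et al. (2004). At small error, sparse coding thus raises the worst-case load from $O(m)$ to order $m^2$, an advantage that does not appear for random patterns.

The analysis assumes exact familiar cues and binomial lures. Result 3 uses real-valued synapses and access to the whole pattern set. We have not determined the exact constant between $2\ln2-1$ and $1$, nor whether two-state synapses with feedforward control can guarantee a load of order $m^2$.

## Appendix A. Derivation of the moment estimates

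A product of pair variables corresponds to a multigraph on the neurons. Its expectation vanishes unless every vertex has degree at least two, and $|\mathrm Ez_i^d|\le f$ for $d\ge2$. For such a multigraph with $r$ edges, summing out one vertex at a time with the Cauchy–Schwarz inequality gives
$$\sum_{\text{labellings}}\ \prod_{\text{edges }e}|u_e|\le(\sqrt2\,\|u\|)^r.\tag{10}$$

In $\mathrm E(\sum u_{ij}z_iz_j)^{2q}$, the multigraphs with two vertices contribute at most $f^2\sum u_e^{2q}$. By (10), the others contribute $O_q(f^3)$. This is the second estimate in (7).

For the first, expand the variance as
$$\sum Q_{ee'}Q_{gg'}\operatorname{Cov}(\phi_e\phi_{e'},\phi_g\phi_{g'}).$$
Non-zero terms involve $s\le4$ neurons and have covariance $O(f^{s-4})$. Those with $s\le3$ total $O(m^sf^{s-4})=O(m^4/k)$. If $s=4$, every degree is two, and a non-zero covariance requires $e\ne e'$ and $g\ne g'$. Each $(e,e')$ then occurs with $O(m)$ choices of $(g,g')$, and conversely. These terms total $O(m\|Q\|_F^2)=O(m^3)$, which proves the estimate.

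For (4), write $H'-\mathrm EH'=\sum d_i'z_i+\sum a'_{ij}z_iz_j$. Each of $d'_i$, $a'_{ij}$ and $f\sum_ja'_{ij}$ lies in $[0,t]$. The linear part has fourth moment at most $3\sigma^4+t^2\sigma^2$. In the quadratic part, multigraphs on four vertices contribute $O(\sigma^4)$, by (10). The remaining ones contribute constant multiples of
$$f^2\sum a_{ij}'^4,\qquad f^3\sum a_{ij}'^2a_{il}'^2,\qquad f^3\sum a_{ij}'^2a'_{il}a'_{jl},$$
each of which is $O(t^2\sigma^2)$.

## Appendix B. Construction of the balanced pattern list

Each half will be distributed as $L$ independent lures. Properties 1–3 do not depend on how the halves are coupled. Property 1 holds with probability $1-o(1)$ by the inequalities of Chebyshev and Markov.

**Property 2.** Once the exceptional pairs are chosen, $g(\mathbf x)$ is a polynomial of degree at most two in $d=O(\beta N)$ real parameters. Any $N\ge d$ such polynomials have at most $(16eN/d)^d$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). Including the choice of pairs, $\mathcal C_\beta$ induces at most $\Pi=\exp O(\beta\ln(1/\beta)N)$ dichotomies on $2L\le N$ points. The inequality of Vapnik and Chervonenkis (1971) bounds the failure probability in one half by $4\Pi e^{-L\epsilon^4/8}$. This tends to zero if $\beta$ is small enough.

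**Property 3.** We use decoupling, as in work on empirical covariance matrices (Adamczak et al., 2010). For one half, put
$$\Delta=\max_{|T|\le\tau L}\Big\|\sum_{\mu\in T}\phi^\mu\Big\|,\qquad r=\sqrt{\tau LN}.$$
If $I$ is a uniformly random set of indices, then
$$\Big\|\sum_T\phi^\mu\Big\|^2=\sum_T\|\phi^\mu\|^2+4\,\mathrm E_I\Big\langle\sum_{T\cap I}\phi^\mu,\sum_{T\setminus I}\phi^\nu\Big\rangle .$$
By (7) with $Q$ the identity, the maximum of the first term has expectation at most $r^2+o(N^2)$.

Fix $I$ and condition on the patterns outside it. Let $\mathcal V$ be the set of sums of at most $\tau L$ of their feature vectors. Let $Z=\sum_{\mu\in I}\pm\phi^\mu$, with independent random signs. Symmetrisation and the contraction principle (Ledoux and Talagrand, 1991) give
$$\mathrm E\max_{y\in\mathcal V}\sum_{\mu\in I}|\langle\phi^\mu,y\rangle|\le L\max_{y\in\mathcal V}\|y\|+2\,\mathrm E\max_{y\in\mathcal V}\langle Z,y\rangle .$$
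The last maximum is at most $(\tau L\sum_{\nu\notin I}\langle Z,\phi^\nu\rangle^2)^{1/2}$, whose unconditional expectation is at most $Lr$. Therefore
$$(\mathrm E\Delta)^2\le\mathrm E\Delta^2\le r^2+4L\,\mathrm E\Delta+8Lr+o(N^2),$$
and so $\mathrm E\Delta\le r+6L$ for large $m$. By Markov's inequality, the two values of $\Delta$ sum to at most $2r+13L$ with probability bounded away from zero. This implies property 3.

**Property 4.** We apply the martingale embedding method of Eldan et al. (2020) one neuron at a time. Realise each $\xi_i^\mu$ as an independent Brownian motion stopped at the first time $\theta_i^\mu$ at which it reaches one of the two values of $\xi$. The standard embedding estimates give $\mathrm E\theta=1$ and $\mathrm E\theta^2\le4\mathrm E\xi^4\le4/v$. Put $p(t)=\mathrm P(\theta>t)$.

Fix $i$ and let $y_\mu=(\xi^\mu_j)_{j<i}$. The row $R_i=\sum_\mu\xi_i^\mu y_\mu$ is the final value of a continuous martingale with covariance rate
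$$C_t=\sum_\mu\mathbf 1_{[t<\theta_i^\mu]}\,y_\mu y_\mu^{\mathsf T}.$$
On an enlarged probability space, $R_i=\int_0^\infty C_t^{1/2}\,dB_t$, where $B$ is a standard Brownian motion independent of everything built for earlier rows. The vectors $\Gamma_i=\int_0^\infty\sqrt{Lp(t)}\,dB_t$ are thus independent centred Gaussians with covariance $L\,\mathrm{Id}$.

We have $\mathrm EC_t=Lp(t)\,\mathrm{Id}$ and
$$\mathrm E\|C_t-\mathrm EC_t\|_F^2\le Lp(t)\,\mathrm E\|y_\mu\|^4\le2Lp(t)m^2 .$$
Apply $(\sqrt a-\sqrt s)^2\le\min\{(a-s)^2/s,\ a+s\}$ to the eigenvalues of $C_t$, with $s=Lp(t)$. Itô's isometry gives
$$\mathrm E\|R_i-\Gamma_i\|^2\le\int_0^\infty\min\{2m^2,\,2mLp(t)\}\,dt=O(m^3/\sqrt k).$$
For the last step, split the integral at $t=m/\sqrt k$ and use $p(t)\le4/(vt^2)$.

Summing over $i$, the feature sum of one half is within mean square $o(N^2)$ of a centred Gaussian vector $\Gamma$. Since $-\Gamma$ has the same law, we can couple the first half to $\Gamma$ and the second to $-\Gamma$. Property 4 then holds with probability $1-o(1)$, and all four properties hold together with positive probability.

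## Appendix C. Derivation of the Gaussian component of the signal

We prove (9). Independent Gaussian components are known to occur in limits of normalised quadratic forms (Bhattacharya et al., 2024). Here we must allow a vanishing coding rate and weights on unrelated scales. We identify vectors in $\mathbb R^N$ with symmetric matrices of zero diagonal.

**A dichotomy at fixed coding rate.** Fix $n=2^d\ge2$ and $\gamma>0$, and let the $\eta_i$ be independent Bernoulli$(1/n)$ variables. There is a constant $\Lambda=\Lambda(n,\gamma)$ with the following property. Every quadratic $p(\eta)$ has a set $J$ of at most $\Lambda$ coordinates such that, with probability at least $1-\gamma$ over $\eta_J$,
$$\mathrm E[p^2\mid\eta_J]\le\Lambda\qquad\text{or}\qquad\mathrm P(|p|\le1\mid\eta_J)\le\gamma.\tag{11}$$

To see this, write each $\eta_i$ as a product of $d$ fair bits, so that $r=p^2-2$ has degree at most $D=4d$. We use the regularity lemma of Diakonikolas et al. (2014), in the form of Kane (2014, Proposition 15). For small $\omega>0$, it gives a decision tree, of depth bounded in terms of $D$ and $\omega$, whose random leaf is of one of two types with probability at least $1-\omega$.

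* *Every influence of the restricted $r$ is at most $\omega\operatorname{Var}r$.* The invariance principle (Mossel et al., 2010) and Gaussian anticoncentration (Carbery and Wright, 2001) then give $\mathrm P(|r|\le2)=O_D(\omega^{1/(8D)}+\|r\|_2^{-1/D})$. So either $\mathrm P(|p|\le1)$ is small or $\mathrm Ep^2$ is bounded.
* *The restricted $r$ has constant sign with probability at least $1-\omega$.* If the sign is positive, then $\mathrm P(|p|\le1)\le\omega$. If it is negative, the hypercontractive bound $\mathrm P(|p|\ge\|p\|_2/2)\ge9^{-D}/2$ gives $\mathrm Ep^2\le8$.

Let $J$ contain every coordinate with a bit queried anywhere in the tree. For $\omega$ small enough, Markov's inequality gives (11).

**Reduction to a fixed coding rate.** Write $x_i=s_i\eta_i$, with independent $s_i\sim$ Bernoulli$(nf)$, and let $\zeta_i$ be the standardised $\eta_i$. Given $s$, the form $\langle w,\phi\rangle$ is a quadratic in $\zeta$ with pair coefficients
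$$\hat w_{ij}=\frac{1-1/n}{nv}\,s_is_jw_{ij}.$$
Thus $\mathrm E\langle\hat w,\hat w'\rangle=\vartheta\langle w,w'\rangle$, where $\vartheta=(1-1/n)^2/(1-f)^2$. If the entries of $w$ and $w'$ are at most $K/\sqrt N$ in modulus, then
$$\operatorname{Var}\langle\hat w,\hat w'\rangle=O(K^4/k),\qquad\mathrm E\operatorname{tr}\hat w^4\le\vartheta^2\operatorname{tr}w^4+O(K^4/k).\tag{12}$$
Both error terms come from index configurations on two or three neurons. Those on $j$ neurons contribute $O(K^4(nk)^{j-4})$.

Let $w$ be the vector of coefficients of $\phi$ in $h$. Its distance to the pair-coefficient vectors of $\mathcal C_\beta$ is positive. Otherwise a sufficiently close approximant, raised by a small constant, would accept exactly the same cues as $h$. Rescale $h$ so that this distance is one. Pass to a subsequence along which the empirical law of $\sqrt N|w_e|$ converges to a law $\nu$ on $[0,\infty]$.

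It suffices to find $h=g+\langle y,\phi\rangle$ with $g\in\mathcal C_\beta$ and
$$\mathrm P(h\ge0)=\mathrm E\,\Phi(g/\sigma)+o(1),\qquad\sigma=\|y\|.\tag{13}$$
Necessarily $\sigma\ge1$.

**First case: $\nu$ has infinite second moment.** Take $n=2$ and fix $T,\gamma>0$. Put $w'_e=\min(|w_e|,K/\sqrt N)$. Choosing $K$ large makes $\lim\|w'\|$ as large as we wish. By (12), $\|\hat w'\|^2=\vartheta\|w'\|^2+o_{\mathrm P}(1)$, and deleting any $\Lambda$ neurons removes only $O_{\mathrm P}(1/k)$ from this quantity.

Hence, with probability $1-o(1)$ over $s$, the first alternative in (11) is impossible for $p=h/T$. It follows that $\mathrm P(|h|\le T)\le2\gamma+o(1)$, so $|h|\to\infty$ in probability. Any decomposition with $\sigma\le2$ then satisfies (13), because $\langle y,\phi\rangle$ has bounded variance.

**Second case: $\nu$ has finite second moment.** Split $w=w^{(1)}+w^{(2)}+w^{(3)}$ according to whether $\sqrt N|w_e|$ lies in $[0,R]$, $(R,R^4]$ or $(R^4,\infty)$. Let $R\to\infty$ so slowly that $R^{12}/k\to0$ and
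$$\|w^{(1)}\|=O(1),\quad\|w^{(2)}\|=o(1),\quad|\operatorname{supp}w^{(2)}|=o(N),\quad|\operatorname{supp}w^{(3)}|=O(N/R^8).$$

Let $V$ be the spectral part of $w^{(1)}$ with eigenvalues of modulus above $1/R$. Its rank is $O(R^2)$. Since $V=w^{(1)}V^+w^{(1)}$ and the pseudoinverse satisfies $\|V^+\|_{\rm op}\le R$, its entries are $O(R^3/\sqrt N)$.

Let $l$ be the off-diagonal part of $V$, and put
$$y=w^{(1)}-l,\qquad Y=\langle y,\phi\rangle,\qquad g=h-Y .$$
Then $g\in\mathcal C_\beta$, the norms $\|y\|$ and $\|l\|$ are bounded, and
$$\|y\|_\infty=O(R^3/\sqrt N),\qquad\|y\|_{\rm op}=o(1),\qquad\langle y,l\rangle=\tfrac12\sum_iV_{ii}^2=o(1).$$
By (12), $\|\hat y\|_{\rm op}=o_{\mathrm P}(1)$.

We claim that, for each smooth compactly supported $\chi$, uniformly over $p=g+tY+a$ with $t\in[0,1]$ and $a\in\mathbb R$,
$$\mathrm E[Y\chi(p)]=t\sigma^2\,\mathrm E\chi'(p)+o(1).\tag{14}$$

Fix $n$ and $\gamma$, and let $\chi$ be supported in $[-T,T]$. Given $s$, choose $J$ by applying (11) to $p/T$. From now on, delete from all hatted vectors the pairs that meet $J$. This changes $\hat y$ by at most $\sqrt\Lambda\|\hat y\|_{\rm op}=o_{\mathrm P}(1)$ in norm. The form $\hat Y=\sum_{i<j}\hat y_{ij}\zeta_i\zeta_j$ satisfies
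$$\mathrm E(Y-\hat Y)^2=(1-\vartheta)\sigma^2+o(1)=O(1/n)+o(1),$$
so we may work with $\hat Y$.

The event that $|p|\le T$ while the first alternative of (11) fails has probability at most $2\gamma$. By the Cauchy–Schwarz inequality, it contributes $O(\sqrt\gamma)$ to either side of (14).

Now condition on values of $s$ and $\eta_J$ for which the first alternative holds. The constants in this step may depend on $n$, $\Lambda$ and $\chi$. The polynomial $p$ has linear coefficients $\alpha$ and pair coefficients $\hat p$ in $\zeta$, both of bounded norm. The derivatives $Y_i=\partial\hat Y/\partial\zeta_i$ and $p_i=\partial p/\partial\zeta_i$ do not depend on $\zeta_i$, and $\hat Y=\frac12\sum_i\zeta_iY_i$. Taylor expansion in each $\zeta_i$ gives
$$\mathrm E[\hat Y\chi(p)]=\mathrm E\Big[\tfrac12\sum_iY_ip_i\,\chi'(p)\Big]+O\Big(\sum_i\mathrm E|Y_i|p_i^2\Big).$$
The error is $O(\|\hat y\|_{\rm op})$, because $\|Y_i\|_2\le\|\hat y\|_{\rm op}$, $\|p_i\|_4=O(\|p_i\|_2)$ and $\sum_i\|p_i\|_2^2\le2\operatorname{Var}p$. Moreover,
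$$\tfrac12\sum_iY_ip_i=\tfrac12\zeta^{\mathsf T}\hat y(\alpha+\hat p\zeta)$$
has mean $\langle\hat y,\hat p\rangle$ and variance $O(\|\hat y\alpha\|^2+\|\hat y\hat p\|_F^2)=O(\|\hat y\|_{\rm op}^2)$. Conditionally, then,
$$\mathrm E[\hat Y\chi(p)]=\langle\hat y,\hat p\rangle\,\mathrm E\chi'(p)+O(\|\hat y\|_{\rm op}).$$

It remains to evaluate $\langle\hat y,\hat p\rangle$, where $\hat p=t\hat y+\hat l+\hat w^{(2)}+\hat w^{(3)}$.

* By (12), the first two terms contribute $t\vartheta\sigma^2+o_{\mathrm P}(1)$.
* The third contributes $o_{\mathrm P}(1)$, since $\|w^{(2)}\|\to0$.
* The fourth also contributes $o_{\mathrm P}(1)$. Indeed, $\|\hat w^{(3)}\|\le\|\hat p\|+O_{\mathrm P}(1)$, while the restriction of $\hat y$ to the support of $w^{(3)}$ has mean squared norm $O(R^6/R^8)$.

The conditional expectations are bounded by a constant times $1+\|\hat y\|$, which is bounded in $L^2$, so we can average these estimates. The discrepancy in (14) has upper limit $O(n^{-1/2}+\sqrt\gamma)$, with a constant independent of $n$ and $\gamma$. Letting $n\to\infty$ and $\gamma\to0$ proves (14).

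Finally, let $Z$ be an independent standard Gaussian and $\psi$ a smooth step function with $\psi'=\chi$. Gaussian integration by parts and (14) show that
$$\frac d{dt}\,\mathrm E\,\psi\big(g+tY+\sqrt{1-t^2}\,\sigma Z\big)=o(1)$$
uniformly in $t\in(0,1)$. Hence $\mathrm E\psi(h)=\mathrm E\psi(g+\sigma Z)+o(1)$. The variable $g+\sigma Z$ has density at most one. Approximating the indicator of $[0,\infty)$ from above and below by such functions $\psi$ gives (13).
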